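# A Sharp Memory Threshold for Constant Stepsize Half-Space Algorithms for Bilevel Equilibrium Problems in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider bilevel equilibrium problems with a pseudomonotone, Lipschitz-type lower level, and ask what a half-space algorithm must remember in order to use a constant upper-level stepsize $\lambda$. Our first algorithm uses two half-spaces, one of which accumulates the past with a discount factor $\omega$. For a composite convex upper level whose smooth part is $\mu$-strongly convex with $L$-Lipschitz gradient, and for $\lambda\le 1/L$ and $\omega<1$, it converges strongly if $\lambda\mu\ge 2(1-\omega)/(3-\omega)$. In dimension at least three, this condition is also necessary for convergence on all such problems from all valid initial half-spaces. Without strong convexity, if the constraint set is bounded, $\lambda<1/L$ and $\omega=1$, every weak cluster point of the averaged iterates is a solution. Our second algorithm keeps a window of half-spaces whose length tends to infinity arbitrarily slowly. It converges strongly for every $L$-Lipschitz, $\mu$-strongly pseudomonotone upper-level operator when $\lambda<2\mu/L^2$. Examples with an arbitrarily small rotation show that, for this class, no factor $\omega<1$ and no fixed window is enough.

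## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $f,g:H\times H\to\mathbb R$ vanish on the diagonal. The equilibrium problem [1] for $g$ has the solution set

$$S=EP(g,C)=\{z\in C: g(z,y)\ge0\ \ \forall y\in C\}.\tag{1}$$

The bilevel equilibrium problem (BEP) selects a point of this set:

$$\text{find } x^*\in S\ \text{ such that }\ f(x^*,y)\ge 0\quad\forall y\in S.\tag{2}$$

We denote its solution set by $\Omega$. When $f(x,y)=\langle F(x),y-x\rangle$, problem (2) is the variational inequality for $F$ on $S$.

Since $S$ is unknown, most methods damp the upper level by a parameter that tends to zero. This is true of the extragradient methods of Yuying et al. [2] and Anh and An [3], of the outer approximation methods of Fukushima [4] and Gibali et al. [5], and of recent regularized methods [6].

Li [7] proposed to do without such a parameter. A subgradient extragradient step for $g$ maps $x_n$ to a point $t_n$, and $S$ lies in the half-space $T_n=\{z:\|z-t_n\|\le\|z-x_n\|\}$. Li then takes

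$$\begin{cases}x_{n+1}=\operatorname{argmin}\{\lambda f(y_n,y)+\frac12\|y-x_n\|^2: y\in H_n\},\\ y_{n+1}=\operatorname{argmin}\{\lambda f(y_n,y)+\frac12\|y-x_{n+1}\|^2: y\in T_n\},\end{cases}\tag{3}$$

where $\lambda$ is constant and $H_n=\{z:\langle x_n-\lambda v_n-y_n,z-y_n\rangle\le0\}$ with $v_n\in\partial_2f(y_{n-1},y_n)$. Theorem 1 of [7] asserts weak convergence for pseudomonotone $f$. Its proof uses the inequality $f(y_n,x^*)\le0$, which pseudomonotonicity gives only when $y_n\in S$. Example 1 below shows that (3) can cycle.

The design nevertheless raises a natural question. *Can two half-spaces and a constant stepsize be made to work, and how much of the past must $H_n$ remember?*

The closest earlier results avoid a vanishing parameter at some other cost. Haugazeau's method [8] and its extensions by Combettes [9], Beck and Sabach [10] and Pang [11] minimize a convex upper-level objective exactly over an outer approximation of $S$. Pang also gives a version with inner gradient iterations. Kimura and Nakajo [12] take one explicit step per iteration, but keep all earlier cuts. Slavakis and Yamada [13] use a constant stepsize when the constraint is affine.

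In this paper, we take one step for $f$ per iteration on $H_n\cap T_n$. Here $H_n$ is defined by the sum of the optimality inequalities of all earlier steps, with the $k$th one weighted by $\omega^{n-k}$. We obtain the following answers.

1. Let the upper level be a composite convex minimization whose smooth part is $\mu$-strongly convex with $L$-Lipschitz gradient. Let $\lambda\le1/L$ and $0\le\omega<1$. The method converges strongly if
$$\lambda\mu\ \ge\ \frac{2(1-\omega)}{3-\omega}\tag{4}$$
(Theorem 1). If (4) fails and $\dim H\ge3$, it fails for some problem and some valid initial half-space (Theorem 5). Thus the stepsize must be bounded from *below*. If $H_n$ remembers only the last step, as in (3), one needs $\lambda\mu\ge2/3$. The choice $\omega=1-\lambda\mu$ always works, and it has a convergence rate under an error bound (Theorem 2).
2. If $\mu=0$, $C$ is bounded and $\lambda<1/L$, the method with $\omega=1$ produces averages whose weak cluster points solve (2) (Theorem 3).
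3. For strongly monotone operators that are not gradients, every $\omega<1$ and every fixed window of stored half-spaces can fail when $\dim H\ge3$ (Theorem 5). Any window whose length tends to infinity succeeds, even for Lipschitz strongly pseudomonotone operators, provided $\lambda<2\mu/L^2$ (Theorem 4).

Aggregation of cuts is familiar from bundle methods [14], and geometric weights from Nesterov's estimate sequences [15]. The summation argument for Theorem 1 is in the spirit of the multiplier technique of [16]. To our knowledge, the threshold (4) and the results on growing and fixed windows are new.

## 2. Preliminaries

**Definition 1.** A mapping $F:H\to H$ is *$\mu$-strongly pseudomonotone*, where $\mu>0$, if
$$\langle F(x),y-x\rangle\ge0\ \Longrightarrow\ \langle F(y),y-x\rangle\ge\mu\|y-x\|^2\qquad\forall x,y\in H.$$

**Lemma 1** (see [17, Theorem 18.15]). *If $\varphi_0:H\to\mathbb R$ is convex and $\nabla\varphi_0$ is $q$-Lipschitz with $q>0$, then*
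$$\langle\nabla\varphi_0(x),x-y\rangle\ge\varphi_0(x)-\varphi_0(y)+\frac1{2q}\|\nabla\varphi_0(x)-\nabla\varphi_0(y)\|^2\qquad\forall x,y\in H.$$
*Consequently, $qI-\nabla\varphi_0$ is $q$-Lipschitz.*

**Lemma 2** (see [18]). *Let $F$ be continuous and strongly pseudomonotone, and let $K$ be nonempty, closed and convex. There is exactly one $z_K\in K$ with $\langle F(z_K),y-z_K\rangle\ge0$ for all $y\in K$.*

The next lemma uses a dyadic argument familiar from the theory of uniformly convex spaces [19].

**Lemma 3.** *Let $F$ be $\mu$-strongly pseudomonotone. Let $y_0,\dots,y_J$ lie in a ball of radius $R$ on which $\|F\|\le B$, where $B>0$, and suppose that $\langle F(y_k),y_l-y_k\rangle\ge0$ for $k\le l$. Then, for every $\eta>0$,*
$$\sum_{k=1}^J\|y_k-y_{k-1}\|\le\eta J+M_\eta,$$
*where $M_\eta$ depends only on $\eta,\mu,R,B$.*

*Proof.* For $j\le k\le l$ we have $\langle F(y_k),y_l-y_j\rangle\ge\langle F(y_k),y_k-y_j\rangle\ge\mu\|y_k-y_j\|^2$. Adding this inequality for $k-1$ and for $k$ gives
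$$\langle F(y_{k-1})+F(y_k),\,y_l-y_j\rangle\ge\tfrac\mu2\|y_k-y_{k-1}\|^2\qquad(j<k\le l).$$
Call $k$ a jump if $\|y_k-y_{k-1}\|\ge\eta$. At a jump, the convex hulls of $\{y_j:j<k\}$ and $\{y_l:l\ge k\}$ are at distance at least $\delta=\mu\eta^2/(4B)$.

Suppose that there are $2^N-1$ jumps. List $y_0$ and the corresponding points $y_k$ in order. In each dyadic block of this list, the means of the two halves differ by at least $\delta$. So the variance of the block exceeds the average variance of its halves by at least $\delta^2/4$. The whole list therefore has variance at least $N\delta^2/4$, and this variance is at most $R^2$. Hence the number of jumps is bounded in terms of $\eta,\mu,R,B$, and each jump has length at most $2R$. ∎

## 3. Main Results

We assume that $S\ne\emptyset$ and that $g$ satisfies the conditions of [7]:

- **(A1)** $g(x,y)\ge0$ implies $g(y,x)\le0$, for all $x,y\in H$.
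- **(A2)** $g(\cdot,y)$ is sequentially weakly upper semicontinuous for each $y\in H$.
- **(A3)** $g(x,\cdot)$ is convex and continuous for each $x\in H$.
- **(A4)** For some $c_1,c_2>0$ and all $x,y,z\in H$, $g(x,z)\le g(x,y)+g(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2$.

Fix $0<\beta<\min\{1/(2c_1),1/(2c_2)\}$. For $x\in H$, define

$$\begin{aligned}u&=\operatorname{argmin}\{\beta g(x,y)+\tfrac12\|y-x\|^2:y\in C\},\\ t=t(x)&=\operatorname{argmin}\{\beta g(u,y)+\tfrac12\|y-x\|^2:\langle x-\beta w-u,y-u\rangle\le0\},\\ T(x)&=\{z:\|z-t\|\le\|z-x\|\}.\end{aligned}\tag{5}$$

Here $w\in\partial_2g(x,u)$ is chosen so that $x-\beta w-u$ is normal to $C$ at $u$. We write $t_n=t(x_n)$ and $T_n=T(x_n)$. The following facts are known [7, 20], and we include the short proof.

**Lemma 4.** *(i) For $z\in S$,*
$$\|t-z\|^2\le\|x-z\|^2-(1-2\beta c_1)\|x-u\|^2-(1-2\beta c_2)\|u-t\|^2.$$
*(ii) If $x_n\rightharpoonup\bar x$ and $\|x_n-t(x_n)\|\to0$, then $\bar x\in S$.*

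*(iii) $S=\bigcap_xT(x)$, so $S$ is closed and convex.*

*Proof.* The half-space defining $t$ contains $C$. Hence $\beta(g(u,y)-g(u,t))\ge\langle x-t,y-t\rangle$ for $y\in C$. Also $\beta(g(x,t)-g(x,u))\ge\beta\langle w,t-u\rangle\ge\langle x-u,t-u\rangle$. By (A4),
$$\beta g(u,y)\ge\langle x-t,y-t\rangle+\langle x-u,t-u\rangle-\beta c_1\|x-u\|^2-\beta c_2\|u-t\|^2\quad\forall y\in C.\tag{6}$$
For $y=z\in S$, the left side is nonpositive by (A1). Expanding the inner products gives (i).

In (ii), part (i) yields $x_n-u_n\to0$ and $u_n-t_n\to0$. So $\bar x\in C$, and (6) with (A2) gives $\bar x\in S$. Finally, $S\subset T(x)$ by (i). Conversely, $z\in T(z)$ forces $t(z)=z$, and then $z\in S$ by (ii). ∎

Both algorithms use the same step. Given a closed convex set $K_n$ with $S\subset K_n\subset T_n$, let

$$x_{n+1}=\operatorname{argmin}\{\lambda f(x_n,y)+\tfrac12\|y-x_n\|^2:y\in K_n\}.\tag{7}$$

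Our bifunctions $f$ will be convex and continuous in the second variable. By optimality, we can choose $v_{n+1}\in\partial_2f(x_n,x_{n+1})$ such that, with $p_{n+1}=x_{n+1}-x_n+\lambda v_{n+1}$,

$$\ell_{n+1}(z):=\langle p_{n+1},z-x_{n+1}\rangle\ge0\qquad\forall z\in K_n.\tag{8}$$

In particular, $\ell_k\ge0$ on $S$. Put $d_n=\|x_n-x_{n-1}\|$. Since $x_n\in T_{n-1}$, we have

$$\|x_{n-1}-t_{n-1}\|\le2d_n.\tag{9}$$

> **Algorithm 1** (two half-spaces).
>
> *Initialization.* Choose $x_0\in H$, $\lambda>0$, $\omega\in[0,1]$ and a continuous affine function $\Lambda_0$ that is nonnegative on $S$. For instance, take $\Lambda_0=0$ or a function defining some cut $T(y)$.
>
> *Step 1.* Compute $T_n$ by (5), and put $H_n=\{z:\Lambda_n(z)\ge0\}$.
>
> *Step 2.* Compute $x_{n+1}$ and $\ell_{n+1}$ by (7) and (8) with $K_n=H_n\cap T_n$.
>
> *Step 3.* Put $\Lambda_{n+1}=\omega\Lambda_n+\ell_{n+1}$, increase $n$ by one and return to Step 1.

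**Remark 1.** We have $\Lambda_n=\omega^n\Lambda_0+\sum_{k=1}^n\omega^{n-k}\ell_k$. By induction $S\subset H_n$, so the algorithm is well defined. Storing $\Lambda_n$ takes one vector and one number. For $f(x,y)=\langle F(x),y-x\rangle$, Step 2 is an explicit projection onto the intersection of two half-spaces. With $F(x)=x-a$, $\lambda=1$ and $\omega=0$, we recover Haugazeau's method.

We analyse Algorithm 1 under the following condition.

- **(B)** $f(x,y)=\langle\nabla\varphi(x),y-x\rangle+\psi(y)-\psi(x)$. Here $\nabla\varphi$ is $L$-Lipschitz, $\varphi-\frac\mu2\|\cdot\|^2$ is convex for some $\mu\in[0,L]$, and $\psi:H\to\mathbb R$ is convex and bounded on bounded sets. Moreover, $0<\lambda\le1/L$.

Then $\Omega$ is the set of minimizers of $\Phi=\varphi+\psi$ on $S$, and $v_k=\nabla\varphi(x_{k-1})+\xi_k$ with $\xi_k\in\partial\psi(x_k)$. Put
$$q=1-\lambda\mu,\qquad\varphi_0=\lambda\varphi-\tfrac{\lambda\mu}2\|\cdot\|^2.$$
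The function $\varphi_0$ is convex, and its gradient has Lipschitz constant $\lambda(L-\mu)\le q$. By Lemma 1, $I-\lambda\nabla\varphi=qI-\nabla\varphi_0$ is $q$-Lipschitz, which is also trivially true when $q=0$. Below, $M$ denotes a constant that may change from line to line.

**Lemma 5.** *Assume (B), and let $\{x_n\}$ be generated by (7).*

*(i) For all $z\in H$ and $k\ge1$,*
$$2\lambda(\Phi(z)-\Phi(x_k))\ge2\ell_k(z)+\|z-x_k\|^2-q\|z-x_{k-1}\|^2+(1-\lambda L)d_k^2.\tag{10}$$

*(ii) If $\mu>0$, then $\{x_n\}$ is bounded. If in addition $d_n\to0$, then $\{x_n\}$ converges strongly to the unique point $x^*\in\Omega$.*

*Proof.* (i) Convexity and smoothness give
$$\Phi(z)-\Phi(x_k)\ge\langle v_k,z-x_k\rangle+\tfrac\mu2\|z-x_{k-1}\|^2-\tfrac L2d_k^2.$$
Substitute $\lambda v_k=p_k+x_{k-1}-x_k$ and expand.

(ii) Choose $\xi^*\in\partial\psi(x^*)$ such that $v^*=\nabla\varphi(x^*)+\xi^*$ satisfies $\langle v^*,z-x^*\rangle\ge0$ on $S$. From $\ell_k(x^*)\ge0$, the monotonicity of $\partial\psi$ and the Lipschitz bound for $I-\lambda\nabla\varphi$, we obtain
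$$\|x_k-x^*\|^2\le q\|x_{k-1}-x^*\|\,\|x_k-x^*\|+\lambda\langle v^*,x^*-x_k\rangle.\tag{11}$$
Hence $\|x_k-x^*\|\le q\|x_{k-1}-x^*\|+\lambda\|v^*\|$, and the sequence is bounded.

If $d_n\to0$, then all weak cluster points lie in $S$, by (9) and Lemma 4. So $\limsup\langle v^*,x^*-x_k\rangle\le0$. By (11), the number $D=\limsup\|x_k-x^*\|$ satisfies $D^2\le qD^2$, and therefore $D=0$. ∎

**Theorem 1.** *Assume (A1)–(A4) and (B), with $\mu>0$ and $0\le\omega<1$. If (4) holds, then Algorithm 1 converges strongly to the solution of the BEP (2). If the inequality in (4) is strict, then also $\sum_n\|x_n-t_n\|^2<\infty$.*

*Proof.* Condition (4) says that
$$\Delta:=(1+q)(1+\omega)-4q=\lambda\mu(3-\omega)-2(1-\omega)\ge0.$$
The sequence $\{x_k\}$ is bounded by Lemma 5. Hence so are $\{\xi_k\}$, $\{p_k\}$ and
$$s_k=\nabla\varphi_0(x_k),\qquad y_k=\sum_{j\ge0}\omega^jx_{k+j},\qquad e_k=y_k-y_{k+1}.$$
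Direct substitution gives
$$\begin{gathered}x_k=y_k-\omega y_{k+1},\qquad x_k-x_{k+1}=e_k-\omega e_{k+1},\\ e_k=(1-\omega)\sum_{j\ge1}\omega^{j-1}(x_k-x_{k+j}),\qquad p_k=(x_k-qx_{k-1})+s_{k-1}+\lambda\xi_k.\end{gathered}\tag{12}$$

For real sequences, write $A_k\gtrsim B_k$ if the partial sums of $A_k-B_k$ are bounded below, and $A_k\simeq B_k$ if they are bounded. Every bounded real sequence satisfies
$$A_k\simeq A_{k+1},\qquad A_k\simeq(1-\omega)\sum_{j\ge1}\omega^{j-1}A_{k+j},\tag{13}$$
because both differences telescope.

We first use the memory. Summing $\Lambda_n(x_{n+1})\ge0$ over $1\le n\le N$ gives
$$\sum_{k=1}^N\ \sum_{j=1}^{N+1-k}\omega^{j-1}\langle p_k,x_{k+j}-x_k\rangle\ge-M.$$
Extending the inner sums to all $j\ge1$ changes the left side by at most $M\sum_{k\le N}\omega^{N+1-k}$, which is bounded in $N$. Therefore
$$0\gtrsim\langle p_k,e_k\rangle.\tag{14}$$

Next, we bound the three parts of $\langle p_k,e_k\rangle$ from below. Put $\delta_k=e_k-e_{k-1}$. By (12),
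$$x_k-qx_{k-1}=(1-q)(1-\omega)y_k+\omega e_k-qe_{k-1}.$$
Moreover, $\langle y_k,e_k\rangle\simeq\frac12\|e_k\|^2$ and $\langle e_{k-1},e_k\rangle\simeq\|e_k\|^2-\frac12\|\delta_k\|^2$. Since $(1-q)(1-\omega)+2\omega-2q=\Delta$, we get
$$\langle x_k-qx_{k-1},e_k\rangle\simeq\tfrac\Delta2\|e_k\|^2+\tfrac q2\|\delta_k\|^2.\tag{15}$$

The subgradient inequality $\langle\xi_k,x_k-x_{k+j}\rangle\ge\psi(x_k)-\psi(x_{k+j})$, together with (12) and (13), gives
$$\langle\xi_k,e_k\rangle\gtrsim0.\tag{16}$$

For the remaining part, we claim that
$$\langle s_{k-1},e_k\rangle\gtrsim-\frac q{2(2-\omega)}\|\delta_k\|^2.\tag{17}$$
If $q=0$, then $s_k$ is constant and the left side telescopes. So let $q>0$, and put $\sigma_k=\|s_k-s_{k-1}\|^2/(2q)$. By (12),
$$e_{k+1}=(x_k-x_{k-1})+(2-\omega)e_k+(\delta_{k+1}-\delta_k).$$
Lemma 1 and (13) give
$$\langle s_k,x_k-x_{k-1}\rangle\gtrsim\sigma_k,\qquad\langle s_k,e_k\rangle\gtrsim(1-\omega)\sigma_k.$$
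In the second estimate, we kept the quadratic term of Lemma 1 only for $j=1$. Summation by parts and Young's inequality give
$$\langle s_k,\delta_{k+1}-\delta_k\rangle\simeq-\langle s_k-s_{k-1},\delta_k\rangle\ge-(2-\omega)\sigma_k-\frac q{2(2-\omega)}\|\delta_k\|^2.$$
Now $\langle s_{k-1},e_k\rangle\simeq\langle s_k,e_{k+1}\rangle$ and $1+(2-\omega)(1-\omega)\ge2-\omega$. This proves (17).

Combining (14)–(17), we obtain
$$\sum_{k\ge1}\Big(\Delta\|e_k\|^2+\frac{q(1-\omega)}{2-\omega}\|\delta_k\|^2\Big)<\infty.$$
If $\Delta>0$, then $\sum\|e_k\|^2<\infty$. So $\sum d_k^2<\infty$ by (12), and (9) gives the last assertion of the theorem.

If $\Delta=0$, then $q>0$, so $\delta_k\to0$. For fixed $J$, it follows that $y_k-y_{k+J}=Je_k+o(1)$. Hence $\limsup\|e_k\|\le2\sup_k\|y_k\|/J$ for every $J$, and $e_k\to0$.

In both cases $d_k\to0$, and Lemma 5 completes the proof. ∎

The choice $\omega=q$ gives $\Delta=(1-q)^2>0$, so it is always allowed. It also yields a rate.

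**Theorem 2.** *Assume (A1)–(A4) and (B), with $\mu>0$ and $\omega=1-\lambda\mu$. Suppose that, for some $\gamma\in(0,1]$, a bound $\operatorname{dist}(x,S)\le M\|x-t(x)\|^\gamma$ holds on each bounded set. Then Algorithm 1 satisfies*
$$\|x_n-x^*\|^2=O\big(n^{-\gamma/(2-\gamma)}\big).$$

*Proof.* Put $\varepsilon_k=2\lambda(\Phi(x^*)-\Phi(x_k))$ and $V_n=\sum_{k=1}^nq^{n-k}\varepsilon_k$. Multiply (10) by $q^{n-k}$ and sum over $k\le n$, so that the squared distances telescope. Taking $z=x^*$, and then $z=x_{n+1}\in H_n$, we obtain
$$V_n\ge\|x_n-x^*\|^2-Mq^n,\qquad V_n-\frac{1-q^n}{1-q}\,\varepsilon_{n+1}\ge d_{n+1}^2-Mq^n.$$
Since $V_{n+1}=qV_n+\varepsilon_{n+1}$ and $\{\varepsilon_k\}$ is bounded, the second inequality gives $V_n-V_{n+1}\ge(1-q)d_{n+1}^2-Mq^n$. Thus, for a large constant $M_1$, the numbers $U_n=V_n+M_1q^n$ satisfy
$$U_n\ge\|x_n-x^*\|^2,\qquad U_n-U_{n+1}\ge(1-q)d_{n+1}^2,\qquad U_n=qU_{n-1}+\varepsilon_n.$$
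The function $\Phi$ is Lipschitz on bounded sets, so $\varepsilon_n\le M\operatorname{dist}(x_n,S)\le Md_{n+1}^\gamma$ by (9). Therefore
$$(1-q)U_{n+1}\le(1-q)U_n=\varepsilon_n+q(U_{n-1}-U_n)\le M(U_{n-1}-U_{n+1})^{\gamma/2}.$$
We may assume that all $U_n$ are positive. Distinguishing whether or not $U_{n+1}\ge U_{n-1}/2$, we find that $U_{n+1}^{1-2/\gamma}-U_{n-1}^{1-2/\gamma}$ is bounded below by a positive constant. The rate follows. ∎

**Remark 2.** The algorithm does not need to know $\gamma$. For $\gamma=1$, we obtain $\|x_n-x^*\|=O(n^{-1/2})$ with one gradient per iteration. This is the order that Pang [11, Theorem 4.8] obtains by minimizing the objective exactly over two half-spaces.

As $\mu\to0$, condition (4) forces $\omega\to1$. The limiting method, which forgets nothing, still works in an averaged sense.

**Theorem 3.** *Assume (A1)–(A4) and (B), with $\mu=0$, $\lambda<1/L$ and $C$ bounded. Run Algorithm 1 with $\omega=1$, and put $\bar x_n=\frac1n\sum_{k=1}^nx_k$. Then $\{\bar x_n\}$ is bounded and all its weak cluster points belong to $\Omega$. Moreover, for every $x^*\in\Omega$,*
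$$\Phi(\bar x_n)-\Phi(x^*)\le\frac{\|x_0-x^*\|^2}{2\lambda n},\qquad\frac1n\sum_{k=1}^n\|x_k-t_k\|^2\to0.$$

*Proof.* Since $S$ is weakly compact, there is $x^*\in\Omega$. Lemma 4(i) gives $(1-2\beta c_1)\|x-u\|^2\le2\|x-t\|\,\|x-x^*\|$, and $\|x-x^*\|\le\|x-u\|+\operatorname{diam}C$. Hence $\|x-x^*\|\le M(1+\|x-t\|)$. By (9),
$$\|x_{n-1}-x^*\|+\|x_n-x^*\|\le M(1+d_n).\tag{18}$$

Put $c=1-\lambda L>0$, $E_n=\sum_{k=1}^nd_k^2$ and $A_n=\frac{2\lambda}n\sum_{k=1}^n(\Phi(x_k)-\Phi(x^*))$. Summing (10) with $z=x^*$ gives
$$nA_n+cE_n\le\|x_0-x^*\|^2.\tag{19}$$
By convexity, this proves the bound on $\Phi(\bar x_n)$.

Now sum (10) with $z=x_n$. We have $\sum_{k=1}^n\ell_k(x_n)\ge-\Lambda_0(x_n)$, because $x_n\in H_{n-1}$ and $\ell_n(x_n)=0$. With (18), this gives
$$n(n-1)(A_n-A_{n-1})\ge cE_n-M(1+d_n^2)\qquad(n\ge2).$$
Divide by $n(n-1)$, sum over $2\le n\le N$, and use (19). We obtain
$$\sum_{k=2}^N\Big(c-\frac Mk\Big)\frac{d_k^2}{k-1}\le A_N+\frac{cE_N}N-A_1+M\le\|x_0-x^*\|^2-A_1+M.$$
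So $\sum d_k^2/k<\infty$, and Kronecker's lemma gives $E_n/n\to0$. The residual statement follows from (9), and the boundedness of $\{\bar x_n\}$ from (18).

Fix $v\in H$ and $\eta>0$, and put $\sigma=\sup_{z\in S}\langle v,z\rangle$. By (9), (18) and Lemma 4(ii), there is $\delta>0$ such that $d_k\le\delta$ implies $\langle v,x_k\rangle\le\sigma+\eta$. Using (18) for the other indices, we get $\langle v,x_k\rangle\le\sigma+\eta+Md_k$ for all $k$. Averaging yields $\limsup\langle v,\bar x_n\rangle\le\sigma+\eta$.

Since $v$ and $\eta$ are arbitrary, every weak cluster point of $\{\bar x_n\}$ lies in $S$. It lies in $\Omega$ by the weak lower semicontinuity of $\Phi$. ∎

We now drop the assumption that the upper level comes from a minimization problem. The second algorithm stores the inequalities (8) separately.

> **Algorithm 2** (a window of half-spaces).
>
> *Initialization.* Choose $x_0\in H$, $\lambda>0$ and integers $m_n\ge1$. For $k\le0$, let $W_k$ be $H$ or any closed half-space containing $S$.
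>
> *Step 1.* Compute $T_n$ by (5).
>
> *Step 2.* Compute $x_{n+1}$ and $\ell_{n+1}$ by (7) and (8) with $K_n=T_n\cap W_n\cap\dots\cap W_{n-m_n+1}$.
>
> *Step 3.* Put $W_{n+1}=\{z:\ell_{n+1}(z)\ge0\}$, increase $n$ by one and return to Step 1.

**Theorem 4.** *Assume (A1)–(A4). Let $f(x,y)=\langle F(x),y-x\rangle$, where $F$ is $L$-Lipschitz and $\mu$-strongly pseudomonotone on $H$, and let $0<\lambda<2\mu/L^2$. If $m_n\to\infty$, then Algorithm 2 converges strongly to the solution $x^*$ of the BEP (2).*

*Proof.* By induction, $S\subset K_n\subset W_{n+1}$. We use the points $z_K$ of Lemma 2. If $x^*\in K$, strong pseudomonotonicity gives
$$\mu\|z_K-x^*\|^2\le\langle F(x^*),x^*-z_K\rangle,\quad\text{so}\quad\|z_K-x^*\|\le R:=\|F(x^*)\|/\mu.\tag{20}$$

Suppose that $x_k\in K\subset W_k$, and put $z=z_K$. Then $\ell_k(z)\ge0$ and $\langle F(x_k),x_k-z\rangle\ge\mu\|x_k-z\|^2$. As in [21], it follows that
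$$\begin{aligned}2\langle x_k-x_{k-1},x_k-z\rangle&\le-2\lambda\mu\|x_k-z\|^2+2\lambda Ld_k\|x_k-z\|\\&\le d_k^2-(2\lambda\mu-\lambda^2L^2)\|x_k-z\|^2.\end{aligned}$$
Expanding the left side, we get
$$\|x_k-z_K\|\le\kappa\|x_{k-1}-z_K\|,\qquad\kappa=(1+2\lambda\mu-\lambda^2L^2)^{-1/2}<1.\tag{21}$$
Taking $K=W_k$ and using (20), we see that $\{x_k\}$ is bounded and that $\|x_k-z_{W_k}\|\le\kappa d_k/(1-\kappa)$.

We first show that every long window contains a short step. For $n\ge2$, put $J_n=\min\{\lfloor n/2\rfloor,\inf_{l\ge n/2}m_l\}$ and $i=n-J_n$. Then $J_n\to\infty$, and $x_l\in W_k$ whenever $i\le k\le l\le n$. For $i\le k\le n$, let
$$y_k=z_{W_i\cap\dots\cap W_k},\qquad a_k=\|x_k-y_k\|.$$
For $i<k\le n$, inequality (21) gives $a_k\le\kappa(a_{k-1}+\|y_k-y_{k-1}\|)$, and clearly $d_k\le a_k+a_{k-1}+\|y_k-y_{k-1}\|$. Therefore
$$\sum_{k=i+1}^nd_k\le M\Big(1+\sum_{k=i+1}^n\|y_k-y_{k-1}\|\Big).$$
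The sets defining $y_k$ decrease and contain $x^*$. By (20) and Lemma 3, the right side is $o(J_n)$. Hence there are indices $k(n)\in(n-J_n,n]$ with $d_{k(n)}\to0$.

Put $\hat z_n=z_{W_{k(n)}}$. Then $\|\hat z_n-x_{k(n)-1}\|\to0$. By (9) and Lemma 4(ii), all weak cluster points of $\{\hat z_n\}$ lie in $S$. Now (20) gives $\hat z_n\to x^*$.

Finally, $K_n\subset W_{k(n)}$, so $\langle F(\hat z_n),z_{K_n}-\hat z_n\rangle\ge0$. Hence $\liminf\langle F(x^*),z_{K_n}-x^*\rangle\ge0$, and (20) gives $z_{K_n}\to x^*$. Applying (21) with $K=K_n$ yields
$$\|x_{n+1}-x^*\|\le\kappa\|x_n-x^*\|+2\|z_{K_n}-x^*\|.$$
Thus $x_n\to x^*$. ∎

**Remark 3.** Under (B) with $\mu>0$, a fixed window $m\ge3/(\lambda\mu)$ already gives strong convergence. To see this, put $D_j=\sum_{k=1}^N\|x_{k+j}-x_k\|^2$. Summing (10) with $z=x_{k+j}$ gives $D_j\le qD_{j+1}+M$ for $1\le j\le m$, uniformly in $N$. For $j=\lceil m/2\rceil$, we get
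$$D_j\le q^jD_{2j}+M\le4q^jD_j+M,\qquad4q^j\le4e^{-3/2}<1.$$
So $D_j$, and hence $D_1$, is bounded in $N$, and Lemma 5 applies. Theorem 5(iii) shows that the order $1/(\lambda\mu)$ cannot be improved when $\dim H\ge3$.

## 4. Examples

We first show that the scheme (3) does need to be changed.

**Example 1.** Let $H=\mathbb R^2$, $e=(0,1)$, $g(x,y)=\langle x,y-x\rangle$ and $f(x,y)=\langle-e,y-x\rangle$. Let $C$ be a large closed ball centred at $0$. The hypotheses of [7, Theorem 1] hold for every $\beta\in(0,1)$ and $\lambda>0$, and $S=\Omega=\{0\}$. For $x\in C$,
$$T(x)=\{z:\langle x,z\rangle\le\alpha\|x\|^2\},\qquad\alpha=1-\tfrac12(\beta-\beta^2).$$
In (3), we have $x_{n+1}=y_n$, so $x_{n+2}=P_{T(x_n)}(x_{n+1}+\lambda e)$. Put $s=\sqrt{(1-\alpha)/(1+\alpha)}$ and
$$a=\tfrac\lambda2(s,1),\qquad b=2a,\qquad a'=\tfrac\lambda2(-s,1),\qquad b'=2a'.$$
Then $a'\in\partial T(a)$, $b'\in\partial T(b)$, $b+\lambda e-a'=3a$ and $a'+\lambda e-b'=b/2$. Starting from $x_0=a$ and $y_0=b$, we get $x_1=b$, $x_2=a'$ and $x_3=b'$. By symmetry, this cycle repeats forever, so the conclusion of [7, Theorem 1] fails. On the same data, the averages of Algorithm 1 with $\omega=1$ converge to $0$ by Theorem 3.

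The next example shows that our own conditions are sharp.

**Example 2.** Let $\dim H\ge3$. Write $H=\mathbb C\times\mathbb R\times H'$ with points $(w,h,v)$, where $\mathbb C$ is regarded as a real plane. For $\mu>0$ and $\tau\ge0$, let
$$F(w,h,v)=((\mu+i\tau)w,\ \mu h,\ \mu v),\qquad f(x,y)=\langle F(x),y-x\rangle.$$
This operator is $\mu$-strongly monotone with Lipschitz constant $\sqrt{\mu^2+\tau^2}$. For $\tau=0$, it is the gradient of $\frac\mu2\|x\|^2$.

**Theorem 5.** *Let $f$ be as in Example 2, let $\beta>0$, and let $0<\lambda<2\mu/(\mu^2+\tau^2)$. Consider any of the following cases:*

*(i) Algorithm 1 with $0\le\omega<1$, $\tau=0$ and $\lambda\mu<2(1-\omega)/(3-\omega)$;*

*(ii) Algorithm 1 with $0\le\omega<1$ and $\tau>0$;*

*(iii) Algorithm 2 with $m_n\equiv m$, and either $\tau>0$, or $\tau=0$ and $\lambda\mu<2/(m+2)$.*

*Then there are a ball $C$, a monotone bifunction $g$ satisfying (A1)–(A4) for which $\beta$ is admissible, and valid initial data, such that all iterates and all their averages stay at distance at least $2$ from $S$.*

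*Proof.* All iterates will have $v=0$, and we omit this coordinate. We seek an orbit
$$x_n=(r\zeta^n,1),\qquad\zeta=e^{i\theta},\quad0<\theta<\pi,\quad n\in\mathbb Z,$$
with $r>0$ small. Put $Q=1-\lambda\mu-i\lambda\tau$, so that $|Q|<1$. Along this orbit,
$$p_n=(rc\zeta^n,\lambda\mu),\qquad c=1-Q/\zeta,\qquad|\arg c|<\pi/2.$$
At $\theta=0$, we have $\arg c>0$ if $\tau>0$. If $\tau=0$, then $\arg c$ vanishes at $\theta=0$ and has derivative $q/(1-q)$ there, where $q=1-\lambda\mu$.

We first choose $\theta$, independently of $r$, so that the following holds.

**(P)** The point $x_{n+1}$ lies in all stored half-spaces. It lies on the boundary of one of them, with inward normal $A_n=(r\hat c\,\zeta^{n+1},\lambda\mu)$, where $c-\hat c=i\sigma$ and $\sigma>0$.

For Algorithm 1, start from $\Lambda_0=\sum_{j\ge0}\omega^j\ell_{-j}$. Then $(1-\omega)\Lambda_n$ has gradient $(rb\zeta^n,\lambda\mu)$, where $b=(1-\omega)c/(1-\omega/\zeta)$. So we take $\hat c=b/\zeta$, and we have
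$$(1-\omega)\Lambda_n(x_{n+1})=-r^2\operatorname{Re}(c-\hat c),\qquad(1-\omega)(c-\hat c)=2i\,b\,e^{-i\theta/2}\sin(\theta/2).$$
Thus (P) holds at any zero in $(0,\pi)$ of the continuous function
$$\theta\mapsto\arg c-\arg(1-\omega/\zeta)-\theta/2.$$
This function is negative at $\pi$. In case (ii), it is positive at $0$. In case (i), it vanishes at $0$, where its derivative is
$$\frac q{1-q}-\frac\omega{1-\omega}-\frac12=\frac{2(1-\omega)-\lambda\mu(3-\omega)}{2(1-q)(1-\omega)}>0.$$
So a zero exists in both cases.

For Algorithm 2, start from $W_k=\{\ell_k\ge0\}$ for $k\le0$. In case (iii), the function $2\arg c-m\theta$ is positive for small $\theta>0$ and negative at $\pi/m$. Choose a zero in $(0,\pi/m)$. Then
$$\ell_k(x_{k+j})=r^2|c|\big(\cos(j\theta-m\theta/2)-\cos(m\theta/2)\big)\ge0\qquad(1\le j\le m),$$
with equality for $j=m$. Taking $A_n=p_{n+1-m}$ gives $c-\hat c=c(1-\zeta^{-m})=2i|c|\sin(m\theta/2)$. So (P) holds again.

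We now construct the lower level. For $\varepsilon\in(0,1)$, put
$$\nu=\frac{i\sigma+\varepsilon\hat c}{\varepsilon\lambda\mu},\qquad N_n=(r\nu\zeta^{n+1},1).$$
Then
$$p_{n+1}=(1-\varepsilon)A_n+\varepsilon\lambda\mu N_n.\tag{22}$$
Since $\sin\theta>0$, we can fix $\varepsilon$ so small that $\operatorname{Re}(\nu(1-\zeta))>0$ and $\operatorname{Re}(\nu\zeta)<0$. Put
$$\rho=\frac{2r^2\operatorname{Re}(\nu(1-\zeta))}{1+r^2|\nu|^2}>0,$$
and let $\gamma\in\mathbb C$ be the root near $0$ of $\gamma(1-\gamma)=-\rho\nu\zeta$. For small $r$, we have $\operatorname{Re}\gamma>0$, and both $|\gamma|$ and $\rho$ are less than $1/2$. Define
$$G(w,h,v)=\beta^{-1}\big(\gamma w,\ -\rho\chi(h),\ 0\big),\qquad\chi(h)=\min\{1,\max\{3-h,0\}\}.$$
Let $g(x,y)=\langle G(x),y-x\rangle$, and let $C$ be the closed ball of radius $4$ about $0$.

The mapping $G$ is monotone and $1/(2\beta)$-Lipschitz, and it involves only three real coordinates. Hence (A1)–(A4) hold with $c_1=c_2=1/(4\beta)$, and $\beta$ is admissible. Testing (1) against the point $(0,3,0)$ shows that
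$$S=\{(0,h,v)\in C:h\ge3\}.$$
On $S$, we have $\ell_k\ge2\lambda\mu-r^2\operatorname{Re}c>0$ for small $r$. So the initial data are valid.

For $x=(w,h)$ near $(0,1)$, the constraints in (5) are inactive, and
$$t(x)-x=-\beta G(x-\beta G(x))=\rho\,(\nu\zeta w,\,1).\tag{23}$$
In particular, $t_n-x_n=\rho N_n$. Therefore
$$T_n=\{z:\langle N_n,z-x_n\rangle\ge\rho\|N_n\|^2/2\}.$$
Since $\langle N_n,x_{n+1}-x_n\rangle=r^2\operatorname{Re}(\nu(1-\zeta))$, our choice of $\rho$ places $x_{n+1}$ on $\partial T_n$.

Thus $x_{n+1}\in K_n$. By (P) and (22), the vector $p_{n+1}$ is a nonnegative combination of inward normals of constraints that are active at $x_{n+1}$. This is the optimality condition for (7). By induction, the algorithm follows the orbit, on which $h=1$, whereas $h\ge3$ on $S$. ∎

**Remark 4.** The initial half-spaces in this proof require no prior knowledge of $S$. Each has an inward normal $(O(r),1)$ and a boundary passing close to $(0,1)$. By (23), each therefore equals $T(y)$ for some $y$ near $(0,1)$.

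**Remark 5.** Case (i) shows that (4) is necessary in Theorem 1. Taking $\mu$ small, it also shows that $\omega=1$ in Theorem 3 cannot be replaced by any $\omega<1$. Cases (ii) and (iii) hold for arbitrarily small $\tau>0$. So Theorem 1 does not extend to operators that are only close to gradients, and no constant window can replace $m_n\to\infty$ in Theorem 4.

## 5. Conclusion

Two half-spaces and a constant stepsize $\lambda\le1/L$ suffice for the BEP (2) with a pseudomonotone lower level and a strongly convex upper level satisfying (B). In dimension at least three, (4) is the exact condition on the discount factor. For general Lipschitz strongly pseudomonotone operators, an arbitrarily slowly growing window suffices, while a fixed window does not.

The negative results concern the two algorithms studied here, started from suitable valid half-spaces. We have not determined whether the same failures occur when the initial memory is empty, or whether (4) remains sufficient for $1/L<\lambda<2/L$.
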